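\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}[section]
\newtheorem{rem}{Remark}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MLE}{\widehat{\vartheta}_T}

\begin{document}

\begin{frontmatter}

\title{Input design for a second order system in fractional noise:\\ a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A damped second order equation is driven by a control and observed in fractional noise with Hurst index $H\in[\frac12,1)$. Cai and Lv stated that the largest Fisher information per unit time has the same limit as in white noise. We show that this statement is false for every $H>\frac12$, because a control may spend all its energy in an initial burst. Once such bursts are excluded, their values are correct for all parameters. We derive these values, the optimal inputs and the asymptotics of the maximum likelihood estimator from one elementary estimate for a first order equation. No restriction is needed when $H=\frac12$ or when the damping is light.
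\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Historical survey}

The choice of an input for identifying a linear system in white noise is a classical problem (see \textit{e.g.} \cite{Meh,OKC}). For a scalar parameter, one puts the energy at the frequency where the transfer function is most sensitive to that parameter.

Fractional noise was treated by Brouste, Kleptsyna and Popier \cite{BKP}, by Brouste and Cai \cite{BC}, and, for the second order equation, by Cai and Lv \cite{CL}. The upper bound in \cite{CL} goes through a backward Gaussian process, the Laplace transform of its energy, an $8\times8$ Riccati equation and the asymptotics of a determinant. The lower bound uses \cite{OKC} and an expansion, taken from \cite{BKP}, of a kernel as an exponential plus a remainder.

We replace both arguments by one inequality, Lemma~\ref{key}. It says that the transformed system acts like the white noise system, up to an error governed by the energy spent near time zero. The design problem then reduces to Plancherel's theorem. We use the fundamental martingale of \cite{NVV}, and our operator $S$ is a rescaled form of a representation due to Kleptsyna and Le Breton \cite{KL1,KL2}. The closest precursors of the lemma are the expansion just mentioned and the work of Marushkevych and Wallbrink \cite{MW}. The latter show that the fractional and white noise operators are similar, which compares their norms up to a factor $1/\sin\pi H$; that comparison does not give the sharp constant.

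The error near time zero is a real effect. \emph{For $H>\frac12$ the theorems of \cite{CL} are false as printed, so they cannot be proved in their stated generality.} Theorems~\ref{t1}--\ref{t3} below are corrected versions of the theorems with the same numbers in \cite{CL}. Theorem~\ref{t4} gives the counterexample, and also a range of parameters in which the original limit is right. A related dependence on $H$ is already visible in the large deviations of the fractional Ornstein--Uhlenbeck process, found by Bercu, Coutin and Savy \cite[(2.7)]{BCS}. We do not revisit the two-stage estimator of \cite{CL}.

Section 2 states the results. Section 3 deduces Theorems~\ref{t1}--\ref{t3} from the lemma, which is proved in Section 4. Section 5 proves Theorem~\ref{t4} and is not needed for the other three.

\subsection{The Model and Statement of the Problem}

The signal $x$ and the observation $Y$ satisfy
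\begin{equation}\label{model}
\left\{\begin{array}{ll}
x''+kx'+\vartheta x=u, & x(0)=x'(0)=0,\\[.1cm]
dY_t=x(t)\,dt+dV^H_t, & Y_0=0,
\end{array}\right.
\end{equation}
where $k>0$ is known, $\vartheta>0$ is unknown, and $V^H$ is a standard fractional Brownian motion with $H\in[\frac12,1)$. The control $u$ is deterministic and may be complex. In the complex case the real and imaginary parts of the noise are independent standard fractional Brownian motions; this convention gives the Fisher information used in \cite{CL}. Put
\[
\alpha=H-\tfrac12,\qquad \kappa_H=2H\Gamma(1-\alpha)\Gamma(1+\alpha),\qquad
\lambda=\frac{H\Gamma(1-2\alpha)\Gamma(1+\alpha)}{\Gamma(1-\alpha)},
\]
\[
k_H(t,s)=\kappa_H^{-1}s^{-\alpha}(t-s)^{-\alpha},\qquad
\sigma(t)=\frac{t^{-\alpha}}{\sqrt{2\lambda}},\qquad w_H(t)=\int_0^t\sigma(s)^2ds .
\]
As in \cite{CL}, the transform $v$ of a control and the admissible class are defined by
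\begin{equation}\label{defv}
\int_0^tk_H(t,s)u(s)\,ds=\int_0^tv\,dw_H,\qquad
\cU_T=\Big\{u:\ \int_0^T|v|^2dw_H\le T\Big\}.
\end{equation}
Let $\cI_T(\vartheta,u)$ be the Fisher information of $(Y_t)_{t\le T}$, with $u$ held fixed when differentiating in $\vartheta$, and let $\cJ_T(\vartheta)=\sup_{u\in\cU_T}\cI_T(\vartheta,u)$.

The class $\cU_T$ allows the whole energy $T$ to be spent on a fixed initial interval. To exclude this, fix \emph{any} two functions $R_T\to\infty$ and $D_T=o(T)$ with $R_T\le D_T$, and set
\[
\cU_T^\circ=\Big\{u\in\cU_T:\ \int_0^{R_T}|v|^2dw_H\le D_T\Big\},\qquad
\cJ_T^\circ(\vartheta)=\sup_{u\in\cU^\circ_T}\cI_T(\vartheta,u).
\]
For instance, one may take $R_T=\ln\ln T$ and $D_T=T/\ln\ln T$ for large $T$. The restriction affects only controls that change with the horizon: a single control that belongs to $\cU_T$ for all large $T$ also belongs to $\cU_T^\circ$ for all large $T$.

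\section{Main Result}

Throughout the paper,
\[
\omega=\sqrt{\max(\vartheta-k^2/2,\,0)},\qquad \cI(\vartheta)=(\vartheta^2-\omega^4)^{-2}.
\]
The limits in Theorems~\ref{t1} and~\ref{t3} are uniform for $\vartheta$ in compact sets.

\subsection{Case of $k^2\ge2\vartheta$}

\begin{thm}\label{t1}
The input $u^1_{opt}(t)=\frac{\kappa_H}{\sqrt{2\lambda}}t^{H-\frac12}$ belongs to $\cU_T^\circ$, and
\[
\lim_{T\to\infty}\frac{\cJ_T^\circ(\vartheta)}T=\lim_{T\to\infty}\frac{\cI_T(\vartheta,u^1_{opt})}T=\cI(\vartheta)=\frac1{\vartheta^4}.
\]
\end{thm}

With this input, let $\MLE$ maximize the likelihood over a compact interval $\Theta\subset(0,\infty)$, and let $\K$ be a compact subset of the interior of $\Theta$.

\begin{thm}\label{t2}
The estimator $\MLE$ is consistent, uniformly on $\K$. Let $\xi$ be standard normal, and let $\phi$ be a bounded continuous function or $\phi(x)=|x|^\beta$ with $\beta>0$. Then
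\[
\lim_{T\to\infty}\sup_{\vartheta\in\K}\Big|\Es_\vartheta\,\phi\big(\sqrt T(\MLE-\vartheta)\big)-\Es\,\phi(\vartheta^2\xi)\Big|=0 .
\]
These assertions hold for every $k>0$. If $k^2\ge2\vartheta$ on $\K$, the estimator is also efficient, in the sense that $\cJ_T^\circ(\vartheta)\,\Es_\vartheta(\MLE-\vartheta)^2\to1$ uniformly on $\K$.
\end{thm}

\subsection{Case of $k^2<2\vartheta$}

\begin{thm}\label{t3}
The input $u^2_{opt}$ whose transform is $v(t)=\sqrt{2\lambda}\,t^{H-\frac12}e^{\pm i\omega t}$ belongs to $\cU_T^\circ$, and
\[
\lim_{T\to\infty}\frac{\cJ_T^\circ(\vartheta)}T=\lim_{T\to\infty}\frac{\cI_T(\vartheta,u^2_{opt})}T=\cI(\vartheta)=\frac{16}{(k^4-4k^2\vartheta)^2}.
\]
In terms of Kummer's function, $u^2_{opt}(t)=\frac{\kappa_H}{\sqrt{2\lambda}}\,t^{H-\frac12}\,{}_1F_1(\frac32-H;1;\pm i\omega t)$.
\end{thm}

This $v$ is the one in \cite[Lemma 3.2]{CL}. The formula for $u$ differs from the one in \cite[Theorem 3]{CL}, which is not admissible when $H>\frac12$ (Remark~\ref{r1}).

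\subsection{The Unrestricted Class}

Theorems 1 and 3 of \cite{CL} assert that $\cJ_T(\vartheta)/T\to\cI(\vartheta)$ for all $H$, $k$ and $\vartheta$.

\begin{thm}\label{t4}
The limit $\cJ_\infty(\vartheta)=\lim_{T\to\infty}\cJ_T(\vartheta)/T$ exists, and $\cI(\vartheta)\le\cJ_\infty(\vartheta)<\infty$.
\begin{itemize}
\item[(a)] If $H=\frac12$, then $\cJ_\infty(\vartheta)=\cI(\vartheta)$.
\item[(b)] Fix $H>\frac12$ and $\vartheta>0$. Then $\cJ_\infty(\vartheta)>\cI(\vartheta)$ whenever $k^2\ge2\vartheta$, and also whenever $k^2<2\vartheta$ is close enough to $2\vartheta$.
\item[(c)] There are finite constants $\gamma_H$, tending to $0$ as $H\downarrow\frac12$, such that $\cJ_\infty(\vartheta)=\cI(\vartheta)$ whenever $k^2<2\vartheta$ and $\gamma_Hk(\vartheta+\omega^2)\le\omega^3$.
\end{itemize}
\end{thm}

In cases (a) and (c) the inputs above are therefore asymptotically optimal in the whole of $\cU_T$. Case (c) covers every $H$ when $k$ is small, and every $k^2<2\vartheta$ when $H$ is near $\frac12$. For $H>\frac12$, part (b) shows that the efficiency statement of Theorem~\ref{t2} also fails with $\cJ_T$ in place of $\cJ_T^\circ$. We do not determine the exact boundary between (b) and (c), or a closed form for $\cJ_\infty$ in case (b).

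\section{Preliminary Results}

We write $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ for the norm and inner product of $L^2(0,T)$. All operators below are causal: the output on $(0,t)$ depends only on the input on $(0,t)$.

\subsection{Transformation of the Model}

We describe a control by $f=\sigma v$, so that its energy up to time $t$ is $\|f\|_t^2$. Let $I^\beta$ be the Riemann--Liouville integral, that is, convolution with $t^{\beta-1}/\Gamma(\beta)$, with $I^0$ the identity. Since $I^1=I^{1-\alpha}I^\alpha$ and these operators are injective on $L^1(0,T)$, the relation in \eqref{defv} can be inverted:
\begin{equation}\label{F}
\int_0^tk_H(t,s)u(s)\,ds=\langle f,\sigma\rangle_t\ \text{ for a.e. }t
\quad\Longleftrightarrow\quad
u=Ff:=\frac{\kappa_H}{\Gamma(1-\alpha)}\,t^\alpha I^\alpha(\sigma f).
\end{equation}
The map $F:L^2(0,T)\to L^1(0,T)$ is bounded, because $\sigma\in L^2(0,T)$. The beta integral gives
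\begin{equation}\label{Fpow}
Ft^n=\frac{\kappa_H}{\sqrt{2\lambda}}\,\frac{\Gamma(n+1-\alpha)}{\Gamma(1-\alpha)\,n!}\,t^{n+\alpha},\qquad n=0,1,\dots
\end{equation}
In particular, the inputs displayed in Theorems~\ref{t1} and~\ref{t3} are $F1$ and $Fe^{\pm i\omega t}$.

In the variable $f$, integration becomes the operator
\[
Sh(t)=\int_0^t\cosh\Big(\alpha\ln\frac ts\Big)h(s)\,ds .
\]
Indeed, its kernel is at most $(t/s)^\alpha$, so the Cauchy--Schwarz inequality and induction give
\begin{equation}\label{volt}
|Sh(t)|^2\le\frac{t\,\|h\|_t^2}{1-2\alpha},\qquad
\|S^nh\|_t^2\le\frac1{n!}\Big(\frac{t^2}{2-4\alpha}\Big)^n\|h\|_t^2 .
\end{equation}
Moreover $St^n=\frac{n+1}{(n+1)^2-\alpha^2}\,t^{n+1}$. By \eqref{Fpow}, $FS=I^1F$ on polynomials, hence on $L^2(0,T)$.

By \eqref{volt}, the Neumann series of $(1+pS)^{-1}$ converges on $L^2(0,T)$, locally uniformly in $p\in\mathbb C$. Define
\[
A_p=S(1+pS)^{-1},\qquad G_pf(t)=\int_0^te^{-p(t-s)}f(s)\,ds .
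\]
If $y=A_pf$, then $y=S(f-py)$, so $Fy=I^1(Ff-pFy)$. This says that $FA_p=G_pF$.

Now factor $P(z)=z^2+kz+\vartheta=(z+p_1)(z+p_2)$. Both $p_1$ and $p_2$ have positive real part. Put
\[
G=G_{p_1}G_{p_2},\qquad A=A_{p_1}A_{p_2}=S^2(1+kS+\vartheta S^2)^{-1}.
\]
The solution of \eqref{model} is $x=Gu$, and we have
\begin{equation}\label{inter}
FA=GF,\qquad \partial_\vartheta A=-A^2 .
\end{equation}

\subsection{Likelihood Function and the Fisher Information}

We use two standard facts \cite{NVV,KL1,KL2}. The process $N_t=\int_0^tk_H(t,s)\,dV_s^H$ is a Gaussian martingale with variance $w_H$. The process $Z_t=\int_0^tk_H(t,s)\,dY_s$ generates the same filtration as $Y$. In the complex case they apply to each component.

Let $u=Ff$ and $m_\vartheta=Af$. Then $x=Fm_\vartheta$, so \eqref{F} gives $dZ=\sigma m_\vartheta\,dt+dN$. Observing $Y$ is thus equivalent to observing
\[
d\widetilde Z_t=\sigma(t)^{-1}dZ_t=m_\vartheta(t)\,dt+dB_t,
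\]
where $B$ is a standard Brownian motion. By the Cameron--Martin formula, the log-likelihood is $\ell(\vartheta)=\operatorname{Re}\int_0^T\overline{m_\vartheta}\,d\widetilde Z-\frac12\|m_\vartheta\|_T^2$. Hence
\begin{equation}\label{fisher}
\cI_T(\vartheta,u)=\|\partial_\vartheta m_\vartheta\|_T^2=\|A^2f\|_T^2 .
\end{equation}
This is formula (14) of \cite{CL}, where $m_\vartheta/\sigma$ is written $\lambda\ell^*\zeta$.

\subsection{Proof of Theorems~\ref{t1} and~\ref{t3}}

The following lemma is proved in Section 4.

\begin{lmm}\label{key}
Fix $n\ge1$ and let $\vartheta$ range over a compact subset of $(0,\infty)$. For $1\le R\le T$ and $f\in L^2(0,T)$,
\[
\|A^nf-G^nf\|_T\le C_R\|f\|_R+\frac C{\sqrt R}\|f\|_T .
\]
The constants do not depend on $\vartheta$, $T$ or $f$, and $C$ does not depend on $R$.
\end{lmm}

If $Ff\in\cU_T^\circ$, then $\|f\|_T^2\le T$, and $\|f\|_R^2\le D_T=o(T)$ as soon as $R_T\ge R$. Letting first $T$ and then $R$ tend to infinity, we obtain
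\begin{equation}\label{close}
\sup_{Ff\in\cU_T^\circ}\|A^nf-G^nf\|_T=o(\sqrt T).
\end{equation}
This estimate and the next ones are uniform for $\vartheta$ in compact sets.

\emph{Upper bound.} The operator $G$ is a convolution with transfer function $1/P(i\nu)$. The polynomial
\[
|P(i\nu)|^2=\nu^4+(k^2-2\vartheta)\nu^2+\vartheta^2,\qquad\nu\in\mathbb R,
\]
attains its minimum $\vartheta^2-\omega^4$ at $\nu=\pm\omega$. Extending $f$ by zero, we get from Plancherel's theorem
\begin{equation}\label{planch}
\|G^2f\|_T^2\le\cI(\vartheta)\|f\|_T^2 .
\end{equation}
With \eqref{fisher} and \eqref{close}, this gives $\cJ_T^\circ(\vartheta)\le T\,\cI(\vartheta)+o(T)$.

\emph{Lower bound.} Let $f(t)=e^{i\nu t}$ with $\nu$ real. Then $Ff\in\cU_T^\circ$, since $\|f\|_t^2=t$. For $\operatorname{Re}p>0$ we have $G_pf=(f-e^{-pt})/(p+i\nu)$, and $G_p$ is bounded on $L^2(0,\infty)$. Hence $\|G^nf-P(i\nu)^{-n}f\|_T=O(1)$, and by \eqref{close},
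\begin{equation}\label{harm}
\|A^nf-P(i\nu)^{-n}f\|_T=o(\sqrt T).
\end{equation}
Taking $n=2$ and $\nu=\pm\omega$ gives $\cI_T(\vartheta,Ff)=T\,\cI(\vartheta)+o(T)$. \qed

\begin{rem}\label{r1}
Let $H>\frac12$ and $\omega>0$. For the input $\frac{\kappa_H}{\sqrt{2\lambda}}t^\alpha e^{i\omega t}$ printed in \cite[Theorem 3]{CL}, differentiating the first relation in \eqref{F} gives
\[
f(t)=1+i\omega t^\alpha e^{i\omega t}\int_0^ts^{-\alpha}e^{-i\omega s}ds .
\]
The integral tends to $\Gamma(1-\alpha)(i\omega)^{\alpha-1}\ne0$. The energy therefore has order $T^{2H}$, and this input is not in $\cU_T$ for large $T$.
\end{rem}

\subsection{Proof of Theorem~\ref{t2}}

Here $f=1$ and everything is real. Let $\vartheta\in\K$ be the true value, let $\theta\in\Theta$, and let dots denote derivatives in $\theta$. Write $m_\theta=\theta^{-1}+\rho_\theta$. Since $\dot m_\theta=-A^21$ and $\ddot m_\theta=2A^31$, formula \eqref{harm} with $\nu=0$ shows that
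\[
\varepsilon_T:=T^{-1/2}\sup_{\theta\in\Theta}\big(\|\dot\rho_\theta\|_T+\|\ddot\rho_\theta\|_T\big)\to0 .
\]
Put $\xi=B_T/\sqrt T$ and $\eta(\theta)=T^{-1/2}\int_0^T\dot\rho_\theta\,dB$. The map $\theta\mapsto m_\theta$ is smooth in $L^2(0,T)$, so we may take versions of $\ell$ and $\eta$ that are smooth in $\theta$. The centered Gaussian variables $\eta(\theta)$ and $\dot\eta(\theta)$ have variance at most $\varepsilon_T^2$. Since
\[
\eta^*:=\sup_\Theta|\eta|\le|\eta(\vartheta)|+\int_\Theta|\dot\eta(\theta)|\,d\theta,
\]
all moments of $\eta^*$ tend to zero. This and all the estimates below are uniform in $\vartheta\in\K$.

The score is $\dot\ell(\theta)=\int_0^T\dot m_\theta\,dB-\langle\dot m_\theta,m_\theta-m_\vartheta\rangle_T$. Using $\|\rho_\theta-\rho_\vartheta\|_T\le\varepsilon_T\sqrt T\,|\theta-\vartheta|$, we find
\begin{equation}\label{score}
\frac{\dot\ell(\theta)}{\sqrt T}=-\frac\xi{\theta^2}+\eta(\theta)-\sqrt T(\theta-\vartheta)\Big(\frac1{\theta^3\vartheta}+O(\varepsilon_T)\Big),
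\end{equation}
where the $O$-term is deterministic and uniform in $\theta$.

Let $\Delta=\sqrt T(\MLE-\vartheta)$. A maximizer on an interval satisfies $\Delta\,\dot\ell(\MLE)\ge0$, even at an endpoint. So \eqref{score} gives $|\Delta|\le C(|\xi|+\eta^*)$ for large $T$. Thus every moment of $\Delta$ is bounded, and $\MLE$ is consistent.

With probability tending to one, $\MLE$ is then interior to $\Theta$ and $\dot\ell(\MLE)=0$. By \eqref{score}, $\Delta+\vartheta^2\xi\to0$ in probability. Together with the moment bounds, this proves the convergence for both kinds of $\phi$. Efficiency follows from the case $\phi(x)=x^2$ and Theorem~\ref{t1}. \qed

\section{Proof of Lemma~\ref{key}}

For $h\in L^2(0,T)$ let $y=Sh$, and define $z$ by the same integral with $\sinh$ in place of $\cosh$. Both functions are $O(\sqrt t)$ at zero, and differentiation gives
\begin{equation}\label{ode}
y'=h+\frac\alpha t\,z,\qquad z'=\frac\alpha t\,y .
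\end{equation}
Now take $y=A_pf$, so that $h=f-py$. Integrating \eqref{ode}, we get
\begin{equation}\label{duh}
y-G_pf=\alpha\,G_p(z/t),\qquad z(t)=\alpha\int_0^t\frac{y(s)}s\,ds .
\end{equation}

Let $p$ range over a compact subset of $\{\operatorname{Re}p>0\}$, as $p_1$ and $p_2$ do. On $(0,R)$ we have $|y(s)|\le C_R\sqrt s\,\|f\|_R$ by \eqref{volt}. On $(R,T)$ the Cauchy--Schwarz inequality gives $\int_R^T|y(s)|s^{-1}ds\le R^{-1/2}\|y\|_T$. Hence, with a new $C_R$,
\[
\frac{|z(t)|}t\le\min(t^{-1/2},t^{-1})\Big(C_R\|f\|_R+\frac{\|y\|_T}{\sqrt R}\Big),\qquad 0<t\le T .
\]
The minimum is integrable on $(0,1)$ and square integrable on $(1,\infty)$, while $e^{-pt}$ belongs to $L^1\cap L^2(0,\infty)$. So Young's inequality and \eqref{duh} yield
\begin{equation}\label{one}
\|y-G_pf\|_T\le C_R\|f\|_R+\frac C{\sqrt R}\|y\|_T .
\end{equation}

First apply \eqref{one} with a fixed $R_0$ such that $C/\sqrt{R_0}\le\frac12$. Absorbing the last term gives $\|A_pf\|_T\le C'\|f\|_T$ for $T\ge R_0$, and then for all $T$ by causality. Substituting this bound into \eqref{one} proves the inequality of the lemma for $A_p-G_p$.

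Finally, $A^n-G^n$ is a telescoping sum of $2n$ terms. Each consists of one factor $A_p-G_p$, with factors $G_{p_j}$ on its left and $A_{p_j}$ on its right. These other factors are bounded on $L^2(0,T)$ and on $L^2(0,R)$, uniformly in $T$ and $R$. The lemma follows. \qed

\section{Proof of Theorem~\ref{t4}}

By \eqref{fisher}, $\cJ_T(\vartheta)/T$ is the squared norm of $A^2$ on $L^2(0,T)$. It is nondecreasing in $T$, since $f$ can be extended by zero. It is bounded, by Lemma~\ref{key} with $R=1$. Its limit is at least $\cI(\vartheta)$, by Theorems~\ref{t1} and~\ref{t3}. If $H=\frac12$, then $A=G$, and \eqref{planch} proves (a).

\subsection{The Counterexample}

Let $\alpha>0$ and take the constant control $u=1$. The beta integral gives $\int_0^tk_H(t,s)\,ds=w_H(t)$, so $v=1$ and $f=\sigma$. Put
\[
g=\sigma-\vartheta^2A^2\sigma,\qquad r=Fg=1-\vartheta^2G^21,
\]
where the last equality is \eqref{inter}. The kernel of $G^2$ decays exponentially and has integral $\vartheta^{-2}$. Hence $r$ is continuous, decays exponentially, and satisfies $r(0)=1$. In particular $\|g\|_1>0$, the norm being that of $L^2(0,1)$. On the other hand, by \eqref{F},
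\[
\langle g,\sigma\rangle_T=\kappa_H^{-1}\int_0^Ts^{-\alpha}(T-s)^{-\alpha}r(s)\,ds=O(T^{-\alpha}),
\]
as one sees by splitting the integral at $T/2$. For a large enough $T_0\ge1$, therefore,
\begin{equation}\label{strict}
\vartheta^4\|A^2\sigma\|_{T_0}^2-\|\sigma\|_{T_0}^2=\|g\|_{T_0}^2-2\langle g,\sigma\rangle_{T_0}>0 .
\end{equation}
For $T\ge T_0$, let $v=\sqrt{T/w_H(T_0)}$ on $(0,T_0)$ and $v=0$ afterwards. This defines a real control in $\cU_T$. Counting only the information gathered before $T_0$, we get
\[
\frac{\cJ_T(\vartheta)}T\ge\frac{\|A^2\sigma\|_{T_0}^2}{\|\sigma\|_{T_0}^2}>\frac1{\vartheta^4}.
\]
The middle term does not depend on $T$, so (b) holds for $k^2\ge2\vartheta$. For fixed $T_0$, the middle term and $\cI(\vartheta)$ are both continuous in $k$. The strict inequality between them at $k^2=2\vartheta$ thus persists for nearby $k$. This completes (b).

\begin{rem}
In \cite[Section 4.1]{CL}, a determinant is declared positive because it equals an exponential times $C+O(1/T)$. The constant $C$ depends on the Laplace variable, and its sign is not examined there. Inequality \eqref{strict} shows that the conclusion of that step is false.
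\end{rem}

\subsection{Light Damping}

Let $\omega>0$. We first show that, for $y=A_{-i\omega}g$ and $z$ as in \eqref{duh},
\begin{equation}\label{zbound}
|z(T)|^2\le\gamma_H\,\omega^{-1}\|g\|_T^2\qquad\text{for all }T>0\text{ and }g\in L^2(0,T).
\end{equation}
By rescaling time we may take $\omega=1$, and we extend $g$ by zero beyond $T$. The identities \eqref{duh} hold for every complex $p$, and Fubini's theorem turns them into
\[
z(t)=\alpha\int_0^tL(t,s)\Big(g(s)+\frac{\alpha z(s)}s\Big)ds,\qquad L(t,s)=\int_s^te^{i(\tau-s)}\frac{d\tau}\tau .
\]
Integration by parts gives $|L(t,s)|\le2/s$, and hence also $|L(t,s)|\le2+\ln(1/s)$ for $s\le1$. So $L(t,\cdot)$ has a square integrable majorant that does not depend on $t$. For $s\le1$ we have $|z(s)|\le C\alpha\sqrt s\,\|g\|_T$ by \eqref{volt}. It follows that
\[
|z(t)|\le C\alpha\|g\|_T+2\alpha^2\int_1^t\frac{|z(s)|}{s^2}\,ds,\qquad t\ge1 .
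\]
Here $C$ depends only on $\alpha$ and stays bounded as $\alpha\to0$. Gronwall's inequality gives \eqref{zbound}, with $\gamma_H=O(\alpha^2)$ as $\alpha\to0$.

We now bound the norm of $A$. As $A$ is a real operator, it suffices to consider real $f$. Put
\[
y_2=(1+kS+\vartheta S^2)^{-1}f,\qquad y_1=Sy_2,\qquad y_0=Sy_1=Af,\qquad g=y_2+\omega^2y_0,
\]
so that $f=y_2+ky_1+\vartheta y_0$. Let $z_0$ and $z_1$ be the companions of $y_0$ and $y_1$ in \eqref{ode}, and let $Q(a,b)=k(\vartheta a^2+kab+b^2)$. When we differentiate $Q(y_0,y_1)-Q(z_0,z_1)$, the terms in $\alpha/t$ cancel. Using $2\omega^2=2\vartheta-k^2$, we obtain
\begin{equation}\label{energy}
f^2=(\vartheta^2-\omega^4)\,y_0^2+g^2+\frac d{dt}\big[Q(y_0,y_1)-Q(z_0,z_1)\big].
\end{equation}
The form $Q$ is positive definite, since $k^2<4\vartheta$. Bounding it by its trace in the variables $(\omega a,b)$ gives $Q(a,b)\le k(1+\vartheta/\omega^2)(\omega^2a^2+b^2)$.

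The function $y=y_1+i\omega y_0$ satisfies $y=S(g+i\omega y)$. Thus $y=A_{-i\omega}g$, and its companion is $z_1+i\omega z_0$. By \eqref{zbound} and the hypothesis of (c),
\[
Q\big(z_0(T),z_1(T)\big)\le\gamma_H\frac{k(\vartheta+\omega^2)}{\omega^3}\|g\|_T^2\le\|g\|_T^2 .
\]
Integrating \eqref{energy} over $(0,T)$ now gives $(\vartheta^2-\omega^4)\|Af\|_T^2\le\|f\|_T^2$. Applying this twice, we get $\cJ_T(\vartheta)\le T\,\cI(\vartheta)$ for every $T$, which proves (c). \qed

\end{document}
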